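\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\Hc}{\mathcal H}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Vc}{\mathcal V}
\newcommand{\En}{\mathcal E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Active Subspaces Without Log-Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The active subspace method is justified by an inequality that bounds the error of the reduced model by the sum of the discarded eigenvalues.
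We study this inequality on Hilbert space, for inputs whose series coefficients are independent but need not be log-concave.
We show that it can fail completely: for a mixture of two Gaussians, the discarded eigenvalues can be exponentially small while the active variables explain almost none of the variance.
We then prove that adding $O(n\log(n/\epsilon))$ coefficients to $n$ active variables restores the bound up to a remainder of order $\epsilon$, with a constant arbitrarily close to the Poincar\'e constant of a single coefficient.
Both the constant and the logarithmic factor are optimal.
The main tool is a Poincar\'e inequality for product measures conditioned on many incoherent linear constraints.
\end{abstract}

\section{Introduction}

Many computational models take a function as input, and their analysis begins by replacing that function with finitely many numbers.
The \textit{active subspace method} \citep{cdw} chooses these numbers using gradients.
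\citet{kw} formulate it for a functional $f$ of a random element $U$ of a Hilbert space $\Hc$, through the operator
\[
\C=\E[\nabla f(U)\otimes\nabla f(U)].
\]
Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues and $\A_n$ the span of its first $n$ eigenfunctions.
The reason to trust the reduction is the bound
\begin{equation}\label{eq:classical}
\E\big(f(U)-\E[f(U)\mid P_{\A_n}U]\big)^2\le C_\star\sum_{i>n}\lambda_i ,
\end{equation}
which their Theorem 2 derives from an assumption that supplies $C_\star$.

For Gaussian inputs such a constant exists.
But random functions are also built from uniform, Laplace or multimodal coefficients, for instance to model bounded parameters, edges or distinct regimes.
These laws satisfy a Poincar\'e inequality in every dimension.
What \eqref{eq:classical} needs is that the inequality survive conditioning on the active variables, and conditioning destroys independence.

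This article determines what remains of \eqref{eq:classical} for such inputs. We prove the following.
\begin{enumerate}
\item Without log-concavity the method can fail, even with an exponentially large spectral gap and exponentially many additional eigenfunctions (Theorem \ref{thm:fail}).
\item A product measure conditioned on incoherent linear constraints keeps its Poincar\'e constant, up to a small remainder (Theorem \ref{thm:cond}).
\item Adding $O(n\log(n/\epsilon))$ coefficients to any $n$-dimensional subspace restores \eqref{eq:classical} up to a remainder of order $\epsilon$, with essentially the best constant (Theorem \ref{thm:main}). This is our main result.
\item For small $\epsilon\le1/n$, no choice of linear features can improve the order of this dimension (Theorem \ref{thm:lower}).
\end{enumerate}

\section{Motivation and Background}

We first review the known error bounds. We then illustrate the difficulty caused by conditioning, and identify the earlier ideas that our proofs use.

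\subsection{Error Bounds for Non-Gaussian Inputs}

The Gaussian case of \eqref{eq:classical} is treated by \citet{cdw} and \citet{zcpm}, and on Hilbert space by \citet{luo}.
\citet{zclsm} cover bounded perturbations of strongly log-concave laws.
When each of $m$ coefficients is perturbed, their constant is exponential in $m$.

The closest work is that of \citet{pww}.
They show that no finite $C_\star$ exists for two exponential variables.
For log-concave laws they prove a substitute with a fractional power of $\sum_{i>n}\lambda_i$ and a dimension-dependent constant, and they raise the problem of enlarging the class of admissible laws.
\citet{ctz} avoid the issue by transforming the input to a Gaussian, which makes the features nonlinear.
Recent analyses continue to take the conditional inequality as a hypothesis \citep[e.g.][]{gong}.

\subsection{The Cost of Conditioning}

Let $\xi_1,\dots,\xi_m$ be independent with density $e^{-V}$, and condition on all their differences being zero.
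Their common value then has density proportional to $e^{-mV}$.
If $V$ has two wells, the barrier between them is multiplied by $m$.
So a conditional Poincar\'e constant can be exponentially large while that of the product stays fixed.

Positive results are known for the single constraint $\sum_j\xi_j=y$ \citep{caputo,bm}, and for central sections of certain symmetric log-concave measures \citep{bk}.
The Kannan--Lov\'asz--Simonovits theorem \citep{bkl} bounds the Poincar\'e constant of a log-concave conditional by its covariance.
None of these covers many constraints on multimodal variables.

\subsection{Sources of the Techniques}

We apply the Bochner formula one coordinate at a time, as is done for spin systems \citep{ledoux}.
We integrate by parts on a smooth component split off from each law, as in \citet{bally}.
The constraints are imposed gradually by stochastic localization \citep{eldan}; \citet{huang} use localization to prove weak Poincar\'e inequalities for spin glasses.
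Working with a largest set of small conductance is familiar from graph decomposition \citep{st}.
Our added coefficients come from the reweighting theorem of \citet{cohen}, and our first counterexample uses the clustering argument of \citet{mmz}.

\section{Active Subspaces with Independent Coefficients}

Let $(e_j)$ be an orthonormal basis of $\Hc$, and let
\[
U=\sum_{j\ge1}\sigma_j\xi_je_j,\qquad \sigma_1\ge\sigma_2\ge\cdots>0,\qquad\sum_j\sigma_j^2<\infty,
\]
where the $\xi_j$ are independent with a common centered law $\nu$.
Define $\Sc e_j=\sigma_je_j$.
We take $f\in C^1(\Hc)$ with $\E\|\nabla f(U)\|^2<\infty$.

\begin{assumption}\label{ass}
The law $\nu$ has a finite Poincar\'e constant $C_P$, the least number with $\Var_\nu g\le C_P\int g'^2d\nu$ for all smooth $g$.
It has a density $e^{-V}$ such that $V(x)+Kx^2/2$ is convex for some $K\ge0$. The value $V=+\infty$ is allowed.
\end{assumption}

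Since $K$ is arbitrary, the second condition is one of regularity and permits many modes.
The assumption holds for every log-concave density, every finite Gaussian mixture, every confining polynomial $V$, and every positive $C^2$ density on a compact interval.

\begin{definition}
For a finite-dimensional subspace $\A\subset\Hc$, put
\begin{align*}
\MSE(\A)&=\E\Var\big(f(U)\mid P_\A U\big),\\
\Rc(\A)&=\E\min_{a\in\A}\|\Sc(\nabla f(U)-a)\|^2,\\
\Vc(f)&=\|f(U)-\E f(U)\|_{L^4}^2+\E\|\Sc\nabla f(U)\|^2 .
\end{align*}
\end{definition}

The quantity $\Rc(\A)$ is the gradient energy that $\A$ misses, and $\Rc(\A_n)\le\sigma_1^2\sum_{i>n}\lambda_i$.
Its minimum over $n$-dimensional subspaces is the trailing eigenvalue sum of the covariance-weighted operator $\Sc\C\Sc$.

Our first result shows that Assumption \ref{ass} gives no useful guarantee for the method as it stands.

\begin{theorem}[Failure of the active subspace]\label{thm:fail}
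Let $\nu=\frac12N(-1,s^2)+\frac12N(1,s^2)$ with $s=10^{-3}$, and let $\sigma_j=j^{-\beta}$ with $\beta>1/2$.
For all large $n$ there is a smooth functional $f$ with $\Vc(f)=O(n^{10})$ such that
\[
\Var f(U)=1+o(1),\qquad\lambda_n\ge1,\qquad\sum_{i>n}\lambda_i\le2e^{-n/10},
\]
and yet $\MSE(\A_k)\ge1-o(1)$, uniformly over $k\le e^{n/10}$.
\end{theorem}
\begin{proof}Appendix \ref{app:fail}.\end{proof}

In this example the conditional law of $U$ breaks into distant clusters, and $f$ is nearly constant on each one.
Gradients do not see the differences between clusters.

We next show that this cannot happen when no single coefficient weighs heavily in the active variables.
Let $\mathcal N(\gamma,K,\kappa)$ be the class of laws, centered or not, that satisfy Assumption \ref{ass} with this $K$ and $C_P\le1/\gamma$, and whose density is at least $\kappa>0$ on $[-1,1]$.
Call a Borel function $F$ of a random sequence \textit{regular} if it is $C^1$ in every finite set of coordinates and $\E|\nabla F|^2<\infty$.

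\begin{theorem}[Conditional Poincar\'e inequality]\label{thm:cond}
Given $\gamma,K,\kappa$ and $\eta\in(0,1)$, there are $c>0$ and $N_0$ with the following property.
Let $(X_j)$ be a finite or infinite independent sequence with laws in $\mathcal N(\gamma,K,\kappa)$.
Let $N\ge\max(n,N_0)$ be an integer, and let the matrix $A$ have columns $a_j\in\R^n$ with
\[
\sum_ja_ja_j^\top=I,\qquad\sup_j|a_j|^2\le\frac c{\log N}.
\]
Put $Y=\sum_ja_j(X_j-\E X_j)$ and $Q=I-A^\top A$.
Then every regular $F$ with $0\le F\le1$ satisfies
\begin{equation}\label{eq:cond}
\E\Var(F\mid Y)\le\frac{1+\eta}\gamma\,\E|Q\nabla F|^2+\frac{1+\E|\nabla F|^2}N .
\end{equation}
\end{theorem}
\begin{proof}Appendix \ref{app:cond}.\end{proof}

The proof has a local part and a global part.
Locally, a move of one coordinate can be compensated by small moves of many others.
This gives the optimal relaxation rate within each cluster, but does not limit the number of clusters.
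Globally, we reveal $Y$ gradually.
The local estimate prevents a cluster from splitting, and the weights of existing clusters are martingales.
Since the product measure has only one cluster, the others never acquire appreciable weight.

An active subspace need not be incoherent. We deal with this by retaining the coefficients responsible.

\begin{definition}
Let $w_1,\dots,w_n$ be a basis of $\A$, and put $a_j=(\sigma_j\langle w_l,e_j\rangle)_{l\le n}$.
A finite set $J$ is a \emph{$\delta$-anchor set} for $\A$ if there are weights $\omega_j\in[0,1]$, equal to $1$ outside $J$, with
\[
\omega_j^2a_ja_j^\top\preceq\delta\sum_i\omega_i^2a_ia_i^\top\qquad\text{for every }j.
\]
The \emph{anchored subspace} is $\A^J=\A+\operatorname{span}\{e_j:j\in J\}$.
\end{definition}

Anchor sets depend only on $\A$, $\Sc$ and $\delta$, so finding one requires no further evaluations of the model.

\begin{theorem}[MSE bound for the anchored subspace]\label{thm:main}
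Under Assumption \ref{ass}, for each $\eta\in(0,1)$ there is $C=C(\nu,\eta)$ with the following property.
Let $\dim\A=n\ge1$ and $\epsilon\in(0,1/2]$, and put $1/\delta=C\log(n/\epsilon)$.
Then $\A$ has a $\delta$-anchor set with
\[
|J|\le Cn\log(n/\epsilon),
\]
and for every $\delta$-anchor set and every $f$,
\begin{equation}\label{eq:main}
\MSE(\A^J)\le(1+\eta)\,C_P\,\Rc(\A)+\epsilon\,\Vc(f).
\end{equation}
In particular,
\[
\MSE(\A_n^J)\le(1+\eta)\,C_P\,\sigma_1^2\sum_{i>n}\lambda_i+\epsilon\,\Vc(f).
\]
\end{theorem}
\begin{proof}Appendix \ref{app:main}.\end{proof}

The constant $C_P$ in \eqref{eq:main} cannot be lowered, and its finiteness is necessary.
Indeed, take $\A=\operatorname{span}\{e_1,\dots,e_n\}$ and $f=g(\xi_j)$ with $j>n$ outside $J$.
As $\epsilon\to0$, the bound becomes the Poincar\'e inequality for $\nu$.

Our last result shows that the logarithm is also necessary, even if the features are arbitrary and chosen with full knowledge of $f$.

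\begin{theorem}[Optimality of the dimension]\label{thm:lower}
Let $\nu$ have density $e^{-|x|}/2$.
For each $M\ge1$ there are $c,\epsilon_0>0$ such that, for all $n\ge1$ and $\epsilon\le\epsilon_0$, some smooth $f$ and some $n$-dimensional $\A$ satisfy
\[
\MSE(\B)>M\,\Rc(\A)+\epsilon\,\Vc(f)
\]
for every subspace $\B\subset\Hc$ with $\dim\B\le cn\log(1/\epsilon)$.
\end{theorem}
\begin{proof}Appendix \ref{app:lower}.\end{proof}

For $\epsilon\le1/n$ this matches Theorem \ref{thm:main} up to a constant factor.
It also shows that the remainder cannot be removed by any number of features that depends only on $n$.

\section{Applications}

\subsection{Surrogate Modeling}

Suppose $\Vc(f)<\infty$ and $\sum_{i>n}\lambda_i=O(n^{-a})$ with $a>0$.
Taking $\epsilon=n^{-a}$ in Theorem \ref{thm:main} gives a surrogate in $k$ linear features with mean squared error $O((\log k/k)^a)$.
Up to the logarithm, this is the guarantee that \eqref{eq:classical} gives for Gaussian inputs.

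\subsection{Monte Carlo Estimation}

Theorem \ref{thm:main} holds for every subspace, so it applies to the leading eigenspace $\hat\A_n$ of the empirical operator $\hat\C_B$ built from $B$ gradients.
Since $\hat\A_n$ maximizes $\operatorname{trace}(P_\A\hat\C_B)$,
\[
\operatorname{trace}\big((P_{\A_n}-P_{\hat\A_n})\C\big)\le\sqrt{2n}\,\|\hat\C_B-\C\|_{\mathrm{HS}} .
\]
Anchoring the estimated subspace therefore gives
\[
\MSE(\hat\A_n^J)\le(1+\eta)C_P\sigma_1^2\Big(\sum_{i>n}\lambda_i+\sqrt{2n}\,\|\hat\C_B-\C\|_{\mathrm{HS}}\Big)+\epsilon\Vc(f),
\]
where $\E\|\hat\C_B-\C\|_{\mathrm{HS}}^2\le\E\|\nabla f(U)\|^4/B$. No spectral gap is needed.

\subsection{Bayesian Inversion}

Let a posterior $\pi$ have a positive $C^1$ density $L$ with respect to the law of $U$, with $\E L^2$ and $\E_\pi\|\nabla\log L\|^2$ finite.
Following \citet{ct}, take $f=\sqrt L$, so that $4\C=\E_\pi[\nabla\log L\otimes\nabla\log L]$ is the likelihood-informed operator.
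The reduced posterior with density proportional to $\E[f\mid P_\B U]^2$ has squared Hellinger distance $1-\sqrt{1-\MSE(\B)}\le\MSE(\B)$ from $\pi$.
Theorem \ref{thm:main} thus certifies anchored likelihood-informed subspaces for uniform, Besov and Gaussian mixture series priors.

\section{Discussion}

\paragraph{Summary and Conclusions.}
For multimodal inputs, a rapidly decaying spectrum does not show that a functional is nearly a function of its active variables.
It does show that the functional is nearly a function of those variables together with $O(n\log(n/\epsilon))$ coefficients.
For independent coefficients with the stated regularity, the one-dimensional Poincar\'e inequality is necessary and sufficient for \eqref{eq:main}.

\paragraph{Future Work.}
We have not removed the lower bound on $V''$, and we do not know whether it is needed.
The constant $C(\nu,\eta)$ from our proof is large when the modes are well separated, so the number of anchors needed in practice calls for numerical study.
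Dependent coefficients and a logarithmic Sobolev version of Theorem \ref{thm:cond} are not treated here.

\appendix

\bigskip\noindent
In the appendices we identify $\Hc$ with $\ell^2$ and write $F(\xi)=f(U)$.
Then $\nabla F=\Sc\nabla f$, and observing $P_\A U$ amounts to observing $\langle v,\xi\rangle$ for $v\in\Sc\A$.
We use the matrix Chernoff bound \citep{tropp}: if $Z_j$ are independent $n\times n$ matrices with $0\preceq Z_j\preceq\delta I$ and $\E\sum_jZ_j\succeq pI$, then
\begin{equation}\label{eq:chernoff}
\Pb\Big(\sum_jZ_j\not\succeq\tfrac p2I\Big)\le ne^{-p/(8\delta)} .
\end{equation}
It extends to convergent infinite sums by taking limits.

\section{Proof of Theorem \ref{thm:fail}}\label{app:fail}

Let $m=100n$ and $\theta=100s^2=10^{-4}$.
Write $X=(\xi_1,\dots,\xi_m)=Z+sG$, with $Z$ uniform on $\{\pm1\}^m$ and $G$ an independent standard Gaussian vector.

\paragraph{Clusters.}
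Let $A$ be a uniformly random $n\times m$ matrix with orthonormal rows.
For fixed $x\ne0$ and $r<1$, the event $|Ax|^2\le r(n/m)|x|^2$ has probability at most $(er)^{n/2}$ \citep[Lemma 2.2]{dg}.
Take $r=0.09$.
If $x\in\{0,\pm2\}^m$ has at least $\theta m$ nonzero entries, it follows that $|Ax|\le6s\sqrt n$ with probability at most $2^{-n}$.
The number of vectors in $\{0,\pm2\}^m$ with at most $2\theta m$ nonzero entries is at most $(e/\theta)^{2\theta m}<2^n$.
We can therefore fix $A$ so that no two sign vectors with $|Az-Az'|\le6s\sqrt n$ have Hamming distance in $[\theta m,2\theta m]$.

For $c\in\R^n$ let $\Sigma_c=\{z\in\{\pm1\}^m:|Az-c|\le3s\sqrt n\}$.
Having Hamming distance less than $\theta m$ is an equivalence relation on $\Sigma_c$.
Each class has at most $2^n$ elements, and distinct classes are more than $28s\sqrt m$ apart in Euclidean distance.

\paragraph{The functional.}
Let $h=m^{-2}$, and let $c(y)$ be the point of $h\mathbb Z^n$ nearest to $y$.
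For each $c\in h\mathbb Z^n$ give each class of $\Sigma_c$ a sign, to be chosen below.
Lipschitz extension and mollification give a smooth $g_c$, with $|g_c|\le1$ and $|\nabla g_c|\le1$, that equals the sign of each class on its $3s\sqrt m$-neighborhood.

Let $\psi:\R\to[0,1]$ be smooth and $1$-periodic, zero near the half-integers and one at distance at least $m^{-2}$ from them, with $|\psi'|=O(m^2)$. Put
\[
\Psi(y)=\prod_l\psi(y_l/h),\qquad F_0(x)=\Psi(Ax)\,g_{c(Ax)}(x).
\]
Then $F_0$ is smooth, $|F_0|\le1$ and $|\nabla F_0|=O(m^5)$.

Let $Y=AX$ and $\Omega=\{|G|\le2\sqrt m,\ |AG|\le2\sqrt n\}$, so that $\Pb(\Omega^c)\le2e^{-n/2}$.
On $\Omega$ we have $Z\in\Sigma_{c(Y)}$ and $|Y|\le2\sqrt m$.
Let $\varsigma$ be the sign of the class of $Z$ in $\Sigma_{c(Y)}$, or zero if $Z\notin\Sigma_{c(Y)}$. On $\Omega$,
\[
F_0(X)=\varsigma\Psi(Y),\qquad\nabla F_0(X)=\varsigma A^\top\nabla\Psi(Y).
\]
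Because of the Gaussian term $sAG$, the density of $Y/h$ modulo $\mathbb Z^n$ lies in $[1/2,2]$ for large $n$.
Hence $\E F_0^2\to1$.
Since $\int_0^1\psi\psi'=0$, we also get $\E[\nabla\Psi\nabla\Psi^\top1_\Omega]\succeq I$.

If the signs are chosen independently at random, the average of $\E\,\E[\varsigma\mid Y]^2$ equals $\E\sum_{\text{classes}}\Pb(\text{class}\mid Y)^2$.
The sum is at most the largest conditional probability of a class.
The joint density of $(Z,Y)$ is at most $2^{-m}(2\pi s^2)^{-n/2}$, so this average is at most
\[
\Pb(\Omega^c)+2^{n-m}(2\pi s^2)^{-n/2}\operatorname{vol}\{|y|\le2\sqrt m\}
\le o(1)+2^{-99n}(400e/s^2)^{n/2}=o(1).
\]
Fix signs that do at least as well as the average. Then $\E\Var(F_0\mid AX)\to1$.
Finally, define $f$ by
\[
F=F_0+e^{-n/10}\sum_{j=m+1}^{m+\lceil e^{n/10}\rceil}\sigma_j\cos\xi_j .
\]
After centering, the second term tends to zero in $L^4$. Thus $\Var F\to1$ and $\Vc(f)=O(n^{10})$.

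\paragraph{Its active subspaces.}
Since $\E\sin\xi_j=0$, the operator $\C$ is block diagonal.
On the added coordinates it is $e^{-n/5}\E\sin^2\xi_1$ times the identity.
On $\R^m$ it is $\C_1+\C_2$, the contributions of $\Omega$ and $\Omega^c$.
The range of $\C_1$ is $\Sc^{-1}\operatorname{ran}A^\top$ and its $n$ nonzero eigenvalues are at least one, while $\operatorname{trace}\C_2\le e^{-n/3}$.
This proves the eigenvalue claims.
It also shows that, for $k\le e^{n/10}$, the space $\A_k$ lies in the sum of $\A_n\subset\R^m$ and the added coordinates.
Those coordinates are independent of $X$, so it remains to treat $F_0$ and $\A_n$.

A unit vector of $\A_n$ has the form $(\C_1+\C_2)w$ with $|w|\le1$, so it is within $e^{-n/3}$ of $\operatorname{ran}\C_1$.
The condition number of $\Sc$ on $\R^m$ is $m^\beta$.
Hence $\Sc\A_n=O\operatorname{ran}A^\top$ for an orthogonal matrix $O$ with $\|O-I\|\le e^{-n/4}$, and the active variables are $AO^\top X$.
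By rotation invariance of $G$, the laws of $O^\top X$ and $X$ are $o(1)$ apart in total variation.
Also $F_0(O^\top X)-F_0(X)\to0$ in $L^2$. Therefore
\[
\E\Var(F_0(X)\mid AO^\top X)=\E\Var(F_0(X)\mid AX)+o(1)=1-o(1).\qquad\square
\]

\section{Proof of Theorem \ref{thm:cond}}\label{app:cond}

We prove the stronger statement in which $Y$ is replaced by $Y+Z/N$, for an independent standard Gaussian vector $Z$.
Constants depend only on $\gamma,K,\kappa,\eta$, and $N$ is large.
Until Section \ref{sec:approx} we assume that there are $m<\infty$ coordinates, with smooth potentials $V_j$ whose second derivatives are bounded.

Let $\mu$ be the law of $X$. By tensorization, its Poincar\'e constant is at most $1/\gamma$.
Put $P=A^\top A$ and $\delta=c/\log N$.
Fix $0<\gamma'<\gamma$ and $\tau_0\in(0,1]$ with
\begin{equation}\label{eq:choice}
2\tau_0+1/\gamma'\le(1+\eta)/\gamma .
\end{equation}

\subsection{Moving One Coordinate Within a Fiber}

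\begin{lemma}\label{lem:hardy}
If $\delta$ is small enough, there is a Borel function $b\ge0$ with $\E b(X)\le Cne^{-c_1/\delta}$ such that, for every $i$ and every $u\in C_c^\infty(\R^m)$,
\[
\E\big[|Q\nabla u|^2+V_i''(X_i)u^2\big]\ge\E\big[(\gamma'-b)u^2\big].
\]
Here $C$ and $c_1>0$ do not depend on $\delta$.
\end{lemma}

\begin{proof}
\textit{Step 1: one dimension.}
Write $V=V_i$, and integrate against $e^{-V}$.
For $v\in C_c^\infty(\R)$ with primitive $g$, integration by parts gives
\[
\int(v'-V'v)^2=\int(v'^2+V''v^2),\qquad\int v^2=-\int(g-\E g)(v'-V'v).
\]
The Cauchy--Schwarz and Poincar\'e inequalities then show that the form $\int(v'^2+(V''-\gamma)v^2)$ is nonnegative.

It follows that a nonzero solution of $\psi''-V'\psi'=(V''-\gamma)\psi$ has at most one zero.
Otherwise its restriction between two zeros, extended by zero, would minimize the form and so solve the equation on $\R$, which is impossible.
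Choose a solution whose zero lies to the left of the projection of $\operatorname{supp}u$ on the $i$th axis.
On a neighborhood of that projection, $\varphi=\psi'/\psi$ is smooth and
\begin{equation}\label{eq:riccati}
\varphi'-V'\varphi=V''-\gamma-\varphi^2 .
\end{equation}

\textit{Step 2: a random direction in $\ker A$.}
Let $\chi(x)=\cos^2(\pi x/2)1_{|x|\le1}$. This is an even $C^1$ probability density with $\chi'^2\le\pi^2\chi$.
Independently over $j$, attach two marks $H_j,R_j\in\{0,1\}$ to $X_j$.
The first satisfies $\Pb(H_j=1)=2\kappa$, with $X_j$ uniform on $[-1,1]$ given $H_j=1$. This is possible by the lower bound on the density.
The second satisfies $\Pb(R_j=1\mid X_j,H_j)=H_j\chi(X_j)$.
Thus $\Pb(R_j=1)=\kappa$, and $X_j$ has density $\chi$ given $R_j=1$.

Put $\Sigma=\sum_jR_ja_ja_j^\top$ and $\Sigma_i=\Sigma-R_ia_ia_i^\top$.
For $\delta\le\kappa/4$, the event $G_i=\{\Sigma_i\succeq\frac\kappa4I\}$ contains $G=\{\Sigma\succeq\frac\kappa2I\}$.
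Define $d_i=0$ and
\[
d_j=1_{G_i}R_j\,a_j^\top\Sigma_i^{-1}a_i\quad(j\ne i),\qquad D=1_{G_i}e_i-d .
\]
Then $AD=0$ and $|d|^2\le1_{G_i}4|a_i|^2/\kappa$.

\textit{Step 3: integration by parts.}
The vector $D$ depends only on $(R_j)_{j\ne i}$.
Given these marks, the coordinates are independent, $X_i$ has its original law, and every other coordinate moved by $D$ has density $\chi$.
Write $\varphi=\varphi(X_i)$ and $\Xi=\sum_jd_j(\chi'/\chi)(X_j)$. By \eqref{eq:riccati},
\[
\E[\varphi\,\partial_D(u^2)]=\E\big[u^2\big(1_{G_i}(\gamma-V''+\varphi^2)+\varphi\,\Xi\big)\big].
\]
Fix $\theta\in(0,1)$ with $2\theta(\gamma+K)+\theta\le\gamma-\gamma'$, and let $\alpha=1-\theta$.
Set $g_i=\Pb(G_i\mid X,H)$ and $Z_i=g_i^{-1/2}\E[\Xi\mid X,H]$, with $Z_i=0$ if $g_i=0$.
Since $(\partial_Du)^2\ge\alpha\varphi\,\partial_D(u^2)-\alpha^2\varphi^2u^21_{G_i}$, we get
\begin{align*}
\E(\partial_Du)^2&\ge\alpha\,\E\big[u^2\big(g_i(\gamma-V'')+\theta g_i\varphi^2+\sqrt{g_i}\,\varphi Z_i\big)\big]\\
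&\ge\alpha\,\E\big[u^2\big(g_i(\gamma-V'')-Z_i^2/(4\theta)\big)\big].
\end{align*}
For small $\delta$ we have $|D|^2\le1/\alpha$, so $|Q\nabla u|^2\ge\alpha(\partial_Du)^2$.
Because $V''\ge-K$,
\[
V''+\alpha^2g_i(\gamma-V'')\ge\gamma-(2\theta+1-g_i)(\gamma+K).
\]
The asserted inequality therefore holds for all $i$ with
\[
b(X)=\E\Big[(\gamma+K)1_{G^c}+\frac1{4\theta}\sum_i(Z_i^2-4\theta^2)_+\Bigm|X\Big].
\]

\textit{Step 4: the size of $b$.}
By \eqref{eq:chernoff}, $\Pb(G^c)\le ne^{-\kappa/(8\delta)}$.
Write $Z_i=\sum_jz_j$, where
\[
z_j=g_i^{-1/2}\,\E[d_j\mid X,H]\,(\chi'/\chi)(X_j)
\]
is taken to be zero unless $H_j\chi(X_j)>0$.
The law of $(R_j)$ given $(X,H)$ depends only on $H$ and $(|X_j|)$.
Given those variables, the signs of the $X_j$ with $H_j=1$ are independent and fair.
Since $\chi'/\chi$ is odd, $Z_i$ is conditionally a Rademacher sum.

Now $d_j=R_jd_j$, so Cauchy--Schwarz gives $\E[d_j\mid X,H]^2\le\E[d_j^2\mid X,H]\,\chi(X_j)$. Hence
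\[
\sum_jz_j^2\le\pi^2g_i^{-1}\E\big[|d|^2\mid X,H\big]\le s_i^2:=4\pi^2|a_i|^2/\kappa .
\]
Hoeffding's inequality yields $\E(Z_i^2-4\theta^2)_+\le4s_i^2e^{-2\theta^2/s_i^2}$.
Summing, and using $|a_i|^2\le\delta$ and $\sum_i|a_i|^2=n$, completes the proof.
\end{proof}

We choose $c$ small enough that the lemma applies and $\E b\le N^{-35}$.

\subsection{Relaxation Under a Noisy Constraint}

Regard $Y=A(x-\E X)$ as a function of $x$. For $t>0$ and $y\in\R^n$, or for $(t,y)=(0,0)$, define
\[
d\mu_{t,y}\propto e^{\langle y,Y\rangle-t|Y|^2/2}d\mu,\qquad
M=Q+\frac{\gamma'}{\gamma'+t}P,\qquad\Gamma(F)=\langle M\nabla F,\nabla F\rangle .
\]
Let $\mathcal L$ and $T_\tau$ be the generator and semigroup of the Dirichlet form $\En(F)=\mu_{t,y}(\Gamma(F))$.

\begin{lemma}\label{lem:decay}
For every Borel $F$ with $0\le F\le1$ and every $\tau\ge\tau_0$,
\[
\Gamma(T_\tau F)\le C,\qquad
\En(T_\tau F)\le e^{-2\gamma'(\tau-\tau_0)}\En(T_{\tau_0}F)+C\mu_{t,y}(b).
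\]
\end{lemma}

\begin{proof}
In the coordinates $M^{-1/2}x$, $\mathcal L$ is the usual Langevin generator of a potential whose Hessian is bounded and at least $-KI$.
For such a generator, $\Gamma(T_\tau F)\le(K+1/(2\tau))\,T_\tau(F^2)$ \citep[Theorem 4.7.2]{bgl}. This gives the first claim.

For the second we may assume $\mu_{t,y}(b)<\infty$.
Let $g\in C_c^\infty$ and $v=M\nabla g$. With integrals against $\mu_{t,y}$, the Bochner formula is
\[
\int(\mathcal Lg)^2=\int\Big(\|M^{1/2}\nabla^2g\,M^{1/2}\|_{\mathrm{HS}}^2+\sum_iV_i''v_i^2+t|Pv|^2\Big).
\]
The first term is at least $\|Q\nabla^2g\,M\|_{\mathrm{HS}}^2=\sum_i|Q\nabla v_i|^2$.
The density $d\mu_{t,y}/d\mu$ is constant along $\ker A$.
Applying Lemma \ref{lem:hardy} to $u=v_i(d\mu_{t,y}/d\mu)^{1/2}$ and summing over $i$ thus gives
\[
\int(\mathcal Lg)^2\ge\int\big((\gamma'-b)|v|^2+t|Pv|^2\big)\ge\int(\gamma'-b)\Gamma(g).
\]
Here we used $\gamma'|v|^2+t|Pv|^2=\gamma'\Gamma(g)$ and $|v|^2\le\Gamma(g)$.

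The function $T_\tau F$ is smooth, bounded and Lipschitz, with $\mathcal LT_\tau F\in L^2$, and the drift grows at most linearly.
Smooth cutoffs and dominated convergence therefore extend the inequality to $g=T_\tau F$. So
\[
\frac d{d\tau}\En(T_\tau F)=-2\int(\mathcal LT_\tau F)^2\le-2\gamma'\En(T_\tau F)+C\mu_{t,y}(b),
\]
and we integrate from $\tau_0$.
\end{proof}

\subsection{No Cluster Can Form}

Let $y_t=tY+W_t$, with $W$ an independent Brownian motion in $\R^n$.
The law of $X$ given $(y_r)_{r\le t}$ is $\mu_{t,y_t}$.
We sample this process at the times $t_k=kN^{-6}$, for $0\le k\le k_*=N^8$, and index the corresponding objects by $k$.
Thus $\mu_k(S)$ is a martingale for each set $S$. Put
\[
\zeta=N^{-11},\qquad\tau_1=\lceil\log(1/\zeta)/\gamma'\rceil+1=O(\log N).
\]

\paragraph{Good events.}
Let $\mathcal G_k$ be the event that $\mu_k(b+1_{|Y|>N})\le\zeta^2$ and, if $k\ge1$, that $|y_{t_k}-y_{t_{k-1}}|\le2N^{-2}$.
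The Poincar\'e inequality for $\mu$ gives exponential tails for each coordinate of $Y$, so $\Pb(|Y|>N)\le CNe^{-c_2\sqrt N}$.
Markov's inequality and Gaussian tails now give $\Pb(\mathcal G_k^c)\le N^{-12}$.
Hence all the $\mathcal G_k$ hold with probability at least $1-N^{-3}$.

On $\mathcal G_k$, Lemma \ref{lem:decay} gives a constant $C_1$ such that
\begin{equation}\label{eq:small}
\En_k(T^k_{\tau_1}F)\le C_1^2\zeta^2\qquad\text{whenever }0\le F\le1 .
\end{equation}
On $\mathcal G_k\cap\mathcal G_{k+1}$, the function $\log(d\mu_{k+1}/d\mu_k)$ is within $3/N$ of a constant on $\{|Y|\le N\}$.
Both measures give this set mass at least $1-\zeta^2$. So for bounded $g\ge0$,
\begin{equation}\label{eq:compare}
\mu_k(g)\le1.1\,\mu_{k+1}(g)+\zeta^2\|g\|_\infty ,
\end{equation}
and the same holds with $k$ and $k+1$ exchanged. Also $\Gamma_k\le2\Gamma_{k+1}$.

\paragraph{Conductance.}
Let $(\mathsf X_l)$ be the stationary chain with kernel $T_1^k$, and define
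\[
\partial_k(S)=\tfrac12\E|1_S(\mathsf X_0)-1_S(\mathsf X_1)| .
\]
This is subadditive under unions and invariant under complements.
The triangle inequality along the chain gives $\|T^k_{\tau_1}1_S-1_S\|_{L^1(\mu_k)}\le2\tau_1\partial_k(S)$. Hence
\begin{equation}\label{eq:round}
\mu_k\big(S\,\triangle\,\{T^k_{\tau_1}1_S>r\}\big)\le6\tau_1\partial_k(S)\qquad\text{for }r\in(1/3,2/3).
\end{equation}
For Lipschitz $g$ with $0\le g\le1$, the bound $\langle g,(I-T_1^k)g\rangle\le\En_k(g)$ gives
\begin{equation}\label{eq:coarea}
\int_0^1\partial_k\{g>r\}\,dr=\tfrac12\E|g(\mathsf X_0)-g(\mathsf X_1)|\le\En_k(g)^{1/2}.
\end{equation}

We measure the mass outside the main cluster by
\[
\beta_k=\sup\big\{\min(\mu_k(S),\mu_k(S^c)):\partial_k(S)<4C_1\zeta\big\}.
\]
The supremum can be restricted to finite unions of rational boxes, so $\beta_k$ is measurable.
On $\mathcal G_k$, \eqref{eq:small} and \eqref{eq:coarea} show that some level set in \eqref{eq:round} has conductance at most $3C_1\zeta$.
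Therefore every Borel set satisfies
\begin{equation}\label{eq:cheeger}
\min(\mu_k(S),\mu_k(S^c))\le\beta_k+6\tau_1\partial_k(S).
\end{equation}

\paragraph{One step.}
Fix a history up to time $t_k$ for which $\mathcal G_k$ holds and $\beta_k\le0.1$.
Choose a set $B$ with $\partial_k(B)<4C_1\zeta$ and $\beta_k-\zeta\le\mu_k(B)\le\beta_k$.
We claim that on $\mathcal G_{k+1}$,
\begin{equation}\label{eq:step}
\beta_{k+1}\le\mu_{k+1}(B)+C\tau_1\zeta .
\end{equation}

Let $S$ satisfy $\partial_{k+1}(S)<4C_1\zeta$ and $\mu_{k+1}(S)\le1/2$, and put $g=T^{k+1}_{\tau_1}1_S$.
Since $\Gamma_{k+1}(g)\le C$, \eqref{eq:small} and \eqref{eq:compare} give $\En_k(g)\le C\zeta^2$.
By \eqref{eq:coarea} at index $k$ and \eqref{eq:round} at index $k+1$, some level set $S'$ of $g$ has
\[
\partial_k(S')\le C\zeta,\qquad\mu_{k+1}(S\triangle S')\le C\tau_1\zeta .
\]
Then $\partial_k(S'\cup B)\le C\zeta$, and $\mu_k(S'\cup B)\le0.7$ by \eqref{eq:compare}.
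Apply \eqref{eq:cheeger} to $S'\cup B$.
Its right side is below $0.3$, so the minimum is not attained by the complement.
Thus $\mu_k(S'\cup B)\le\beta_k+C\tau_1\zeta$, and so $\mu_k(S'\setminus B)\le C\tau_1\zeta$.
Using \eqref{eq:compare} again gives $\mu_{k+1}(S)\le\mu_{k+1}(B)+C\tau_1\zeta$, which proves \eqref{eq:step}.

\paragraph{Summing the steps.}
Let $\tilde\beta_k=\min(\beta_k,0.1)1_{\mathcal G_0\cap\dots\cap\mathcal G_k}$.
Given the fixed history, $\mu_{k+1}(B)$ has mean $\mu_k(B)\le\beta_k$. So \eqref{eq:step} gives
\[
\E[\tilde\beta_{k+1}\mid(y_r)_{r\le t_k}]\le\tilde\beta_k+C\tau_1\zeta .
\]
This is trivial for the remaining histories.
The Poincar\'e inequality for $\mu$ gives $\partial_0(S)\ge(1-e^{-\gamma})\mu(S)\mu(S^c)$, so $\beta_0\le C\zeta$.
Consequently
\[
\E\tilde\beta_{k_*}\le Ck_*\tau_1\zeta\le CN^{-3}\log N .
\]

\paragraph{Conclusion.}
Work at index $k_*$, suppose all the $\mathcal G_k$ hold, and let $F\in C^1_c$ with $0\le F\le1$.
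The variance of $g=T_{\tau_1}F$ is at most its mean absolute deviation from a median.
By \eqref{eq:cheeger}, \eqref{eq:coarea} and \eqref{eq:small},
\[
\Var g\le\int_0^1\min\big(\mu_{k_*}\{g>r\},\mu_{k_*}\{g\le r\}\big)\,dr\le5\tilde\beta_{k_*}+C\tau_1\zeta .
\]
The energy $\En(T_\tau F)$ is nonincreasing, so Lemma \ref{lem:decay} gives
\[
\Var F=2\int_0^{\tau_1}\En(T_\tau F)\,d\tau+\Var g
\le(2\tau_0+1/\gamma')\En(F)+5\tilde\beta_{k_*}+C\tau_1\zeta .
\]
Off the good events we use $\Var F\le1$.
At the final time $t=N^2$ we have $M\preceq Q+\gamma N^{-2}I$, and $y_t/t$ has the form $Y+Z/N$.
Taking expectations and using \eqref{eq:choice} proves the noisy form of \eqref{eq:cond}.

\subsection{Removing the Extra Hypotheses}\label{sec:approx}

Convolve a law in $\mathcal N(\gamma,K,\kappa)$ with $N(0,s)$, for small $s$.
The result has Poincar\'e constant at most $1/\gamma+s$ and density at least $\kappa/3$ on $[-1,1]$.
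Its potential is smooth with $-2K\le V''\le1/s$, the lower bound following from Pr\'ekopa's theorem.
The case already proved thus applies uniformly in small $s$, after slightly decreasing $\gamma$ and $\eta$.

As $s\to0$ the laws converge in total variation.
For $F\in C_c^1(\R^m)$ both sides of the inequality are continuous under this convergence, since the left side is $\inf_{0\le g\le1}\E(F-g(Y+Z/N))^2$.
Cutoffs extend the result to regular $F$.

For an infinite sequence, halve $c$ and let $\Sigma_m=\sum_{j\le m}a_ja_j^\top$, which tends to $I$.
For large $m$ the columns $\Sigma_m^{-1/2}a_j$, $j\le m$, satisfy the hypothesis. Let $Y_m$ be the corresponding observation.
Let $X'$ be an independent copy of $X$. Apply the finite result to $F(\,\cdot\,,X'_{>m})$ and average over $X'$.
The kernel of the truncated matrix lies in $\ker A$, so the right side is at most that of \eqref{eq:cond}.

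On the left, $F(X_{\le m},X'_{>m})\to F(X)$ in $L^2$, by approximation with functions of finitely many coordinates.
Since $Y_m\to Y$ in probability, the law of $(X,Y_m+Z/N)$ converges in total variation to that of $(X,Y+Z/N)$.
The left side therefore converges to $\E\Var(F\mid Y+Z/N)$, which is at least $\E\Var(F\mid Y)$. \hfill$\square$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\paragraph{Existence of anchors.}
For any finite family $a_j\in\R^n$ and any $\delta>0$, \citet[Theorem 2]{cohen} provide weights in $[0,1]$, at most $n/\delta$ of them different from one, for which all leverage scores of $(\omega_ja_j)$ are at most $\delta$.
This is the matrix inequality defining an anchor set.
Apply it to $a_1,\dots,a_m$, and take a pointwise subsequential limit of the weights as $m\to\infty$.
The inequality passes to the limit because $\sum_j|a_j|^2<\infty$, and at most $n/\delta$ limiting weights are below one.

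\paragraph{Reduction to incoherent constraints.}
The potential $V$ is continuous in the interior of its domain.
Map a short interval there affinely onto $[-1,1]$. This leaves $C_P\Rc(\A)$ unchanged and does not increase $\E|\nabla F|^2$.
If the interval is short enough, then for some $K$ and $\kappa$ both the rescaled $\nu$ and the uniform law on $[-1,1]$ belong to $\mathcal N(1/C_P,K,\kappa)$.

We now reveal only part of the information in $(\xi_j)_{j\in J}$.
Give these coefficients marks $H_j$ as in Lemma \ref{lem:hardy}, and reveal the marks.
\begin{itemize}
\item If $j\in J$ and $H_j\omega_j=0$, reveal $\xi_j$. Put $r_j=0$ and let $X_j$ be an independent uniform variable on $[-1,1]$.
\item If $j\in J$ and $H_j\omega_j>0$, divide $[-1,1]$ into $\lceil1/\omega_j\rceil$ equal cells and reveal the one containing $\xi_j$. Then $\xi_j$ is the center of that cell plus $r_jX_j$, where $r_j\in[\omega_j/2,\omega_j]$ and $X_j$ is uniform on $[-1,1]$.
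\item If $j\notin J$, reveal nothing, and put $r_j=1$ and $X_j=\xi_j$.
\end{itemize}
The revealed information $\mathcal I$ is a function of $(\xi_j)_{j\in J}$ and independent randomness. Hence
\[
\MSE(\A^J)\le\E\Var(F\mid P_\A U,\mathcal I).
\]
Given $\mathcal I$, the $X_j$ are independent with laws in $\mathcal N(1/C_P,K,\kappa)$, and the constraint has columns $r_ja_j$.

Let $G=\sum_j\omega_j^2a_ja_j^\top$.
We have $r_j\le\omega_j$ and $\E r_j^2\ge\kappa\omega_j^2/2$.
Applying \eqref{eq:chernoff} on the range of $G$ shows that $\sum_jr_j^2a_ja_j^\top\succeq\frac\kappa4G$, except with probability $ne^{-\kappa/(16\delta)}$.
On this event, orthonormalizing the rows gives columns of squared length at most $4\delta/\kappa$.

Let $N\ge\max(n,N_0)$, and suppose $\delta\log N$ is at most a sufficiently small constant.
Then the exceptional probability is at most $1/N$, and otherwise Theorem \ref{thm:cond} applies conditionally.
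(If $G=0$, we use the product Poincar\'e inequality instead.)
In the variables $X_j$, both the gradient and the row space are multiplied by the contraction $\operatorname{diag}(r_j)$, so the distance between them does not increase.
For $0\le F\le1$ we obtain
\begin{equation}\label{eq:bounded}
\MSE(\A^J)\le(1+\eta)C_P\Rc(\A)+(2+\E|\nabla F|^2)/N .
\end{equation}

\paragraph{Truncation.}
We may assume $\E F=0$ and $\|F\|_{L^4}=1$.
Let $\vartheta$ be smooth, with $\vartheta(x)=x$ on $[-1,1]$, $|\vartheta|\le2$ and $0\le\vartheta'\le1$.
Then $F_L=L\vartheta(F/L)$ satisfies $\|F-F_L\|_{L^2}^2\le L^{-2}$, and its gradient is $\nabla F$ times a scalar in $[0,1]$.
Applying \eqref{eq:bounded} to $\frac12+F_L/(4L)$ and using the triangle inequality gives, for $F$,
\[
\MSE(\A^J)\le(1+\eta)^2C_P\Rc(\A)+\frac{2(32L^2+\E|\nabla F|^2)}N+\frac2{\eta L^2}.
\]
Take $L^2=4/(\eta\epsilon)$ and $N=\lceil C'n/\epsilon^2\rceil$ with $C'$ large.
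The last two terms sum to at most $\epsilon\Vc(f)$, and $\log N=O(\log(n/\epsilon))$.
Replacing $\eta$ by $\eta/3$ finishes the proof. \hfill$\square$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $R=16(M+2)$.
Divide the first $nk$ coefficients into $n$ blocks $\xi^{(j)}\in\R^k$, with $k\ge2$, and let $y_j$ be the sum of block $j$.
Choose $\A$ so that its features are $y_1,\dots,y_n$.

\paragraph{One block.}
A block sum is a difference of two independent Gamma variables.
For $y>0$ its density is $p(y)=e^{-y}q(y)$, where
\[
q(y)=\frac1{(k-1)!^2}\int_0^\infty(y+r)^{k-1}r^{k-1}e^{-2r}dr .
\]
This is a polynomial of degree $k-1$ with nonnegative coefficients, and $q(0)\ge4^{-k}$.
Since $p'/p=-\E[\sgn\xi_1\mid y]$, we obtain
\begin{equation}\label{eq:sign}
2\,\Pb(\xi_1<0\mid y)=q'(y)/q(y)\le k/y .
\end{equation}

\paragraph{The functional.}
Let $u_1,\dots,u_{k-1}$ be an orthonormal basis of $\mathbf 1^\perp\subset\R^k$, and let $\phi\ne0$ be a fixed smooth function supported in $(0,1)$. Put
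\[
v(y)=\sum_{l=1}^{k-1}c_l\,\phi(y-Rk-l)\,u_l,\qquad F=\sum_{j=1}^n\langle v(y_j),\xi^{(j)}\rangle,
\]
where $c_l>0$ gives each term of $v(y_1)$ unit second moment.
The lower bound on $p$ gives $c_l\le e^{Ck}$, with $C$ depending on $R$.
As $F$ is a sum of $n$ independent centered terms, $\Vc(f)\le ne^{C'k}$.

Let $\mathbf v=(v(y_1),\dots,v(y_n),0,\dots)\in\ell^2$.
The gradient of $F$ is $\mathbf v$ plus a combination of the block indicators, so
\[
\Rc(\A)=\E|\mathbf v|^2=n(k-1)=:D .
\]
The terms of $v$ have disjoint supports. Hence $\operatorname{Cov}\mathbf v\preceq I$ and, by Cauchy--Schwarz, $|\E\mathbf v|^2\le n$.

\paragraph{A Cram\'er--Rao bound.}
Let $P$ project onto $\Sc(\A+\B)$, and suppose $\dim\B+2n\le D/R$.
Then $\E|P\mathbf v|^2\le\operatorname{rank}P+n\le D/R$.
Put $w=\mathbf v-P\mathbf v$ and $\Xi=\sum_iw_i\sgn\xi_i$.
The vector $w$ depends only on the block sums, and all features of $\A+\B$ are constant along it.
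Integration by parts therefore gives
\[
\E[\Xi\mid P_{\A+\B}U]=0,\qquad\E[\Xi F]=\E\langle w,\nabla F\rangle=\E|w|^2\ge D/2 .
\]

Given the block sums, the blocks are independent, each has exchangeable coordinates, and each block $w^{(j)}$ of $w$ is orthogonal to $\mathbf 1$.
The contribution of block $j$ to $\Xi$ thus has conditional mean zero and conditional variance
\[
2\,\Pb\big(\sgn\xi^{(j)}_1\ne\sgn\xi^{(j)}_2\mid y_j\big)\,|w^{(j)}|^2 .
\]
If $v(y_j)\ne0$, this is at most $(2/R)|w^{(j)}|^2$ by \eqref{eq:sign}.
On all other coordinates $w=-P\mathbf v$, and the variance factor is at most two.
So $\E\Xi^2\le4D/R$, and Cauchy--Schwarz gives
\[
\MSE(\B)\ge\MSE(\A+\B)\ge\frac{(D/2)^2}{4D/R}=(M+2)D .
\]
Finally take $k=\lfloor\log(1/\epsilon)/C'\rfloor$, so that $\epsilon\Vc(f)\le n\le D$.
For small $c$ and $\epsilon_0$, the condition $\dim\B\le cn\log(1/\epsilon)$ implies $\dim\B+2n\le D/R$. \hfill$\square$

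\end{document}
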